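# Sharp nonlinear stability and phase transitions in a mean-field game of homogeneous flocking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean-field game of Grover, Bakshi and Theodorou, in which noisy self-propelled agents pay for control and for deviating from the mean velocity. We allow any dimension $d$, and smooth propulsion potentials equal to $\alpha|x|^4/4$ up to lower-order terms. A steady state is called stable if each small relative perturbation of its density starts some Nash equilibrium that stays close and converges to a steady state. For the full nonlinear equations, we prove that this holds if and only if the mean velocity is a local minimum of a ground state energy defined on $\mathbb R^d$. The minimum may be degenerate or non-isolated, and we obtain exponential or algebraic rates. From every initial law with finite first moment, some equilibrium converges to a global minimum. For the flocking potential $\alpha(|x|^4/4-|x|^2/2)$ with noise $\sigma$, the zero mean state is stable when control is expensive, and unstable for some control penalties. It is stable again for cheap control if $\alpha>(d+2)\sigma^2$. Otherwise it changes stability exactly once.

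> To steer a population of self-interested agents by setting prices, a designer must know which collective states the population can settle into. Linearization does not decide this at a phase transition, or when the flock is free to choose its heading. For a homogeneous flocking game with quartic self-propulsion, we show that one function of the mean velocity decides it in all cases. Its local minima are the stable states, and its set of global minima can be reached from any initial distribution with finite first moment.

## I. Introduction

Self-propelled agents that align their velocities in the presence of noise can switch between disorder and collective motion. When the alignment force is prescribed, this transition is well understood in the spatially homogeneous case [4,5]. In a mean-field game (MFG) [2,3], each agent chooses the force instead. The population then obeys a forward Fokker–Planck (FP) equation coupled to a backward Hamilton–Jacobi–Bellman (HJB) equation. Only the initial density is given, so stability asks whether there is a solution that starts from a perturbed density and settles down.

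Grover, Bakshi and Theodorou [1] introduced such a game for flocking in one dimension. Their main result, Lemma III.2, gives *linear* stability of a steady state when a certain operator $M$ satisfies $\|M\|<1$. They also observed numerically that the zero mean state loses stability as control becomes cheaper, and regains it if the noise is small. A kinetic model was later studied at the linear level [6].

Nonlinear convergence is known for monotone and mildly non-monotone games [7,8]. Beyond these, the closest result is due to Cirant and De Bernardi [9]; see also Ref. 10. Under a strict second-order positivity condition, they obtain local exponential estimates on the torus and on $\mathbb R^d$, and they construct the corresponding solutions on the torus. For the Kuramoto game, local stability and uniqueness of the synchronized state are treated in Refs. 11–13. Höfer [14] shows that all limit points of equilibria are stationary in *discounted* potential games on the torus. Without discounting, periodic equilibria can occur [15], and long-time minimizers have been studied by weak KAM methods [16]. Strict positivity conditions exclude bifurcation points. By rotation invariance, they also exclude every non-zero mean state of the flocking model when $d\ge2$.

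This paper makes two contributions. Theorem III.5 gives a necessary and sufficient condition for nonlinear stability in the undiscounted game of Ref. 1, with no nondegeneracy assumption. It holds in every dimension for the quartic class (1) below, and includes rates and a result for arbitrary initial laws with finite first moment. Theorem IV.3 shows that, for the flocking potential, the zero mean state regains stability exactly when $\alpha>(d+2)\sigma^2$. Our convergence statements assert that a converging equilibrium exists. They do not assert that every equilibrium converges.

Several ingredients are borrowed. The Schrödinger form of quadratic games and its conserved energy are known [17,18], and the discounted version of this energy is the Lyapunov functional of Ref. 14. The time-symmetric form of the action comes from Schrödinger bridges [19]. Constructing asymptotic motions by minimizing an action is classical in mechanics [20], and the finite length argument for gradient flows is due to Łojasiewicz [21]. The main new step transfers a Łojasiewicz inequality from a function on $\mathbb R^d$ to the remaining action of the forward-backward system (Lemma III.4).

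## II. MFG formulation

An agent with velocity $x\in\mathbb R^d$ follows $dx=(-\nabla U(x)+u)\,dt+\sigma\,d\omega$. It minimizes the long time average of
$$\frac{1}{r\sigma^2}|x-m(t)|^2+\frac1{2\sigma^2}|u|^2,$$
where $m(t)$ is the population mean, $\sigma>0$ is the noise and $r>0$ is the control penalty. With $\langle x\rangle=(1+|x|^2)^{1/2}$, we assume throughout that
$$U=\tfrac\alpha4|x|^4+U_1,\qquad \alpha>0,\qquad U_1\in C^\infty,\qquad |\nabla U_1|+|D^2U_1|\le C\langle x\rangle^2. \tag{1}$$
The *flocking potential* has $U_1=-\alpha|x|^2/2$. Ref. 1 treats this potential with $d=1$.

Set $V=U/\sigma^2$, $\kappa=\alpha/\sigma^2$ and $b=2/(r\sigma^4)$, and use $\sigma^2t/2$ as the time variable. The FP-HJB system becomes
$$\begin{aligned}
\partial_tf&=\Delta f+2\nabla\cdot\big(f\nabla(V+v)\big),\qquad m(t)=\int x\,df_t,\\
\partial_tv&=-\Delta v+2\nabla V\cdot\nabla v+|\nabla v|^2-b|x-m(t)|^2 .
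\end{aligned}\tag{2}$$
The average cost has been absorbed into $v$, since adding a function of time to $v$ does not affect the control. We identify measures with their densities.

### A. Fixed points

The function $\eta=e^{-v-V}$ solves $\partial_t\eta=H_{m(t)}\eta$, where
$$H_\nu=-\Delta+W+b|x-\nu|^2,\qquad W=|\nabla V|^2-\Delta V .$$
Since $W\sim\kappa^2|x|^6$, the spectrum of $H_\nu$ is discrete. Let $c(\nu)$ be its lowest eigenvalue, and $\psi_\nu>0$ the normalized ground state. Put
$$f^\nu=\psi_\nu^2,\qquad v^\nu=-\log\psi_\nu-V .$$
The eigenvalue is simple, so $c$ is real analytic [22]. Also $c(\nu)\to\infty$ as $|\nu|\to\infty$.

For a function $g$, let $\tilde g=g-\int g\,df^\nu$ and
$$\chi_\nu[g]=\langle\tilde g\psi_\nu,(H_\nu-c(\nu))^{-1}\tilde g\psi_\nu\rangle .$$
Perturbation theory gives, for unit vectors $e$,
$$\nabla c(\nu)=2b\Big(\nu-\int x\,df^\nu\Big),\qquad \partial_e^2c(\nu)=2b\big(1-4b\,\chi_\nu[e\cdot x]\big). \tag{3}$$
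Hence the steady states are the pairs $(f^\mu,v^\mu-c(\mu)t)$ with $\nabla c(\mu)=0$. We refer to a steady state by its mean $\mu$.

Łojasiewicz's theorem [21] provides, for each $\mu$, an exponent $\theta\in[\frac12,1)$ such that
$$|c(\nu)-c(\mu)|^\theta\le C|\nabla c(\nu)|\qquad\text{for $\nu$ near $\mu$}. \tag{4}$$
If $D^2c(\mu)>0$, one can take $\theta=\frac12$.

An **equilibrium** from a law $f_0$ is a solution of (2) for $t\ge0$ with the following properties:

- $m$ is bounded and continuous.
- $v$ is continuous, and classical for $t>0$, and $v_t-v^0$ is bounded locally uniformly in $t$.
- $f_t$ is the law of the diffusion $dX=-2\nabla(V+v)\,dt+\sqrt2\,d\omega$ started from $f_0$.

With $\operatorname{osc}=\sup-\inf$, we measure its distance to a steady state by
$$\mathcal D_\nu(t)=\|\log(f_t/f^\nu)\|_\infty+\operatorname{osc}(v_t-v^\nu).$$

A steady state $\mu$ is **stable** if for each $\varepsilon>0$ there is $\delta>0$ with the following property. From every probability density with $\|\log(f_0/f^\mu)\|_\infty\le\delta$ there is an equilibrium such that $\sup_t\mathcal D_\mu(t)\le\varepsilon$, and $\mathcal D_\nu(t)\to0$ for some steady state $\nu$. Otherwise $\mu$ is **unstable**. Note that $|\nu-\mu|\le C\varepsilon$ for small $\varepsilon$, so $\nu=\mu$ when $\mu$ is isolated.

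### B. Response to a prescribed mean

Let $\Psi$ be the $L^2$-normalized multiple of $e^{-V}\langle x\rangle^{-b/(2\kappa)}$, and let $\pi=\Psi^2dx$. Let $Y$ be the diffusion with generator $\mathcal L=\Delta+2\nabla\log\Psi\cdot\nabla$. It is reversible for $\pi$, and its drift is $-2\kappa|x|^2x+O(\langle x\rangle^2)$. The power of $\langle x\rangle$ in $\Psi$ is chosen to cancel the term $b|x|^2$ in $H_\nu$, so that
$$\Psi^{-1}H_\nu\Psi=-\mathcal L+q_\nu,\qquad q_\nu=q_0-2b\,\nu\cdot x+b|\nu|^2,\qquad |q_0|\le C\langle x\rangle .$$
For a bounded measurable path $m$, define
$$P^m_{s,t}g(x)=\mathbb E\Big[e^{-\int_s^tq_{m(\tau)}(Y_\tau)d\tau}g(Y_t)\,\Big|\,Y_s=x\Big].$$
Its adjoint in $L^2(\pi)$ is the same operator for the time-reversed path. Write $h^\nu=\psi_\nu/\Psi$ and $\mathsf d(g,g')=\operatorname{osc}\log(g/g')$.

**Lemma II.1.** *Let $|m|,|\nu|\le R$, and let $\Gamma=e^{C(1+R^2)}$ with $C$ large and independent of $R$. The following hold for $P^m_{s,t}$ and for its adjoint.*

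*(i) If $t-s\le1$, then $\mathbb E\,e^{2\int_s^t|q_{m(\tau)}(Y_\tau)|d\tau}\le\Gamma$ from every starting point. In particular $\Gamma^{-1}\le P^m_{s,t}1\le\Gamma$.*

*(ii) If $0<t-s\le1$, the kernel with respect to $\pi$ lies between two positive constants. For $t-s=1$ these can be taken to be $\Gamma^{\pm1}$.*

*(iii) There are $\lambda\in(0,1)$ and $C_R$, depending on $R$, such that for all $s\le t$ and positive $g,g'$,*
$$\mathsf d(P^m_{s,t}g,P^m_{s,t}g')\le C_R\lambda^{t-s}\,\mathsf d(g,g'),\qquad \mathsf d(P^m_{s,t}h^\nu,h^\nu)\le C_R\sup_{[s,t]}|m-\nu| .$$

*Proof.* (i) For $a>0$, the function $g=e^{-a/(\kappa\langle x\rangle)}$ lies in $[e^{-a/\kappa},1]$ and satisfies $\mathcal Lg\le(C(1+a^2)-a|x|)g$. Itô's formula gives
$$\sup_x\mathbb E_x\,e^{a\int_0^1|Y_\tau|d\tau}\le e^{C(1+a^2)}. \tag{5}$$
Now use $|q_\nu|\le C(1+R)|x|+C(1+R^2)$.

(ii) We use intrinsic ultracontractivity [23, Secs. 3 and 6]. If a potential lies between $C^{-1}|x|^6-C$ and $C|x|^6+C$, then at each positive time its heat kernel is bounded above and below by positive multiples of the product of the ground states. Applied to the potential $\Delta\Psi/\Psi$, this says that the kernel $p_\tau$ of $e^{\tau\mathcal L}$ with respect to $\pi$ lies between positive constants.

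By Cauchy–Schwarz and (i), $P^m_{s,t}$ maps $L^2(\pi)$ to $L^\infty$. By duality it also maps $L^1(\pi)$ to $L^2(\pi)$. Splitting the time interval in half gives the upper bound.

The same bound holds with $-q$ in place of $q$. Cauchy–Schwarz for the bridge of $Y$ shows that the product of these two kernels is at least $p_{t-s}^2$. This gives the lower bound.

(iii) A positive operator does not increase $\mathsf d$. By Birkhoff's theorem [24], an operator with kernel in $[\Gamma^{-1},\Gamma]$ contracts $\mathsf d$ by a factor $\lambda(\Gamma)<1$. This proves the first estimate.

Since $P^\nu_{s,t}h^\nu=e^{-c(\nu)(t-s)}h^\nu$, part (ii) bounds $h^\nu$ above and below. For $t-s\le1$, the second estimate follows from (5) and the inequalities
$$|q_m-q_\nu|\le C_R|m-\nu|\langle x\rangle,\qquad |e^y-e^z|\le|y-z|(e^y+e^z).$$
For longer intervals, sum the errors of the unit steps using the first estimate. ∎

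Taking $m\equiv\nu'$ and $t\to\infty$ in (iii) gives
$$\|\log(\psi_\nu/\psi_{\nu'})\|_\infty\le C_R|\nu-\nu'|,\qquad |\nu|,|\nu'|\le R. \tag{6}$$

We now define the response of the agents to $m$. On a finite horizon, choose a terminal parameter $|\nu|\le R$ and set $h_t=P^m_{t,T}h^\nu$. On the infinite horizon, Lemma II.1 shows that the normalized functions $P^m_{t,T}1$ converge as $T\to\infty$. They yield a family of bounded positive functions with $h_s=P^m_{s,t}h_t$, unique up to one constant factor. In both cases $\sup h_t\le\Gamma^4\inf h_t$.

Let $X$ be the Doob transform of $Y$, started from $f_0$. Given $X_s=x$, its law on $[s,t]$ has density $e^{-\int q}h_t(Y_t)/h_s(x)$ relative to that of $Y$. Its marginals and their means are
$$f_t=h_t\hat h_t\,\pi,\qquad \hat h_t=(P^m_{0,t})^*(f_0/h_0),\qquad \bar x(t)=\int x\,df_t .$$
Here the adjoint acts on the measure $f_0/h_0$ through its kernel, and $\hat h_t$ is a density with respect to $\pi$.

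Every equilibrium has this form, with $h=e^{-v-V}/\Psi$ and $\bar x=m$. Indeed, $e^{-\int q}h_t(Y_t)$ is a local martingale by Itô's formula, and a martingale by (5).

**Lemma II.2.** *If $f_0$ has finite first moment and $|m|\le R$, then $\bar x$ is continuous and*
$$|\bar x(t)|\le\int|x|\,df_0+C(1+R)^{1/2},$$
*with $C$ independent of $R$ and of the horizon.*

*Proof.* We have $\mathcal Le^{\kappa|x|^4/4}\le C$. Hence $\mathbb E_xe^{\kappa|Y_t|^4/4}\le e^{\kappa|x|^4/4}+C$ for $t\le1$. At $t=1$ this expectation is at most $C$, because $p_1$ is bounded.

On an interval of length at most one, the density of $X$ relative to $Y$ has $L^2$ norm at most $\Gamma^6$. Apply Cauchy–Schwarz to $\mathbb E_xe^{\kappa|X_t|^4/8}$, and then Jensen's inequality. This gives
$$\mathbb E_x|X_t|^4\le|x|^4+C(1+R^2)\qquad(t\le1).$$
For $t\ge1$, the same argument on $[t-1,t]$ gives this bound without $|x|^4$. Continuity of $\bar x$ follows from these bounds and the continuity of the paths. ∎

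From now on, constants may depend on a bound for $m$, but never on the horizon.

## III. Stability analysis

### A. Energy of the forward-backward system

Put $\zeta=\log(\hat h/h)$, and define
$$S(t)=\tfrac12\int\zeta\,df_t,\qquad \mathcal K(t)=\tfrac14\int|\nabla\zeta|^2df_t,\qquad \mathcal E(t)=\langle\sqrt{f_t},H_{m(t)}\sqrt{f_t}\rangle .$$
The last expression is understood as a quadratic form, and $\mathcal E(t)\ge c(m(t))$. These quantities play the roles of remaining action, kinetic energy and static cost.

**Lemma III.1.** *At positive times, $S$ and $\bar x$ are locally absolutely continuous, and*
$$-S'=\mathcal K+\mathcal E,\qquad |\bar x'|\le2\sqrt{\mathcal K}. \tag{7}$$
*If $m=\bar x$, then $\mathcal E-\mathcal K$ is constant.*

*Proof.* Let $\mathcal A=-\mathcal L+q_{m(t)}$, with form $\mathfrak a(g,g')=\int(\nabla g\cdot\nabla g'+q_{m(t)}gg')\,d\pi$. Then $\partial_th=\mathcal Ah$ and $\partial_t\hat h=-\mathcal A\hat h$ in the mild sense.

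Locally in $t>0$, both functions are bounded above and below, so $qh$ and $q\hat h$ are bounded in $L^2(\pi)$. Maximal regularity for the self-adjoint operator $\mathcal L$ puts $h$ and $\hat h$ in $H^1_{\rm loc}(L^2(\pi))\cap L^2_{\rm loc}(D(\mathcal L))$. This justifies the computations that follow.

The chain rule gives $\mathfrak a(h,\hat h)=\mathcal E-\mathcal K$, and
$$2S'=\mathfrak a\big(h,\hat h(\zeta-1)\big)-\mathfrak a\big(\hat h,h(\zeta+1)\big)=-2\mathfrak a(h,\hat h)-4\mathcal K .$$
This is the first identity. For bounded Lipschitz $\varphi$,
$$\frac d{dt}\int\varphi\,df_t=\mathfrak a(h,\varphi\hat h)-\mathfrak a(\hat h,\varphi h)=-\int\nabla\varphi\cdot\nabla\zeta\,df_t .$$
Approximating linear functions gives the bound on $\bar x'$.

Finally, suppose $m=\bar x$. The contributions of $\partial_th$ and $\partial_t\hat h$ to the derivative of $\mathfrak a(h,\hat h)$ are $\pm\langle\mathcal Ah,\mathcal A\hat h\rangle_\pi$, and they cancel. What remains is $2b\,m'\cdot(m-\bar x)=0$. ∎

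**Lemma III.2.** *Let $\nu\in\mathbb R^d$. If an equilibrium from $f^\nu$ has $m(t)\to\mu$, then $c(\mu)\le c(\nu)$.*

*Proof.* Let $E=\mathcal E-\mathcal K$. The function $\hat h_0=(h^\nu)^2/h_0$ belongs to the form domain, so $\mathfrak a(h,\hat h)$ is continuous up to $t=0$. Since $m(0)$ is the mean of $f^\nu$,
$$E\le\mathcal E(0)=c(\nu)-b|\nu-m(0)|^2\le c(\nu).$$

The functions $\log h_t$ and $\log\hat h_t$ have uniformly bounded oscillation. Hence $S(t)=-\log\langle h_t,h^\mu\rangle_\pi+O(1)$. Also,
$$\frac d{dt}\log\langle h_t,h^\mu\rangle_\pi=c(\mu)+O(|m(t)-\mu|),$$
so $-S(t)/t\to c(\mu)$. On the other hand, (7) gives $-S'=2\mathcal E-E\ge2c(m(t))-E$. Averaging in time yields $c(\mu)\ge2c(\mu)-E$. Thus $c(\mu)\le E\le c(\nu)$. ∎

### B. Variational analysis of the forward-backward system

Let $B$ and $B'$ be the closed balls of radii $2R$ and $R$ about $\mu$, and suppose that $\mu$ minimizes $c$ on $B$. Subtracting a constant from $W$ changes $v$ only by a function of time, so we normalize $c(\mu)=0$. Suppose that (4) holds with the same $\theta$ at every zero of $c$ in $B$. Put
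$$\gamma=\tfrac32-\theta\in(\tfrac12,1].$$

**Lemma III.3.** *Every $\nu_0\in B'$ starts a sequence $(\nu_j)$ in $B$ with*
$$\sum_{j\ge0}\big(c(\nu_j)+|\nu_{j+1}-\nu_j|^2\big)\le C\,c(\nu_0)^\gamma .$$

*Proof.* By compactness, $c^\theta\le C|\nabla c|$ on $B\cap\{c\le\epsilon_0\}$ for some $\epsilon_0>0$. If $c(\nu_0)\le\epsilon_0$, solve
$$\nu'=-\sqrt{c}\;\nabla c/|\nabla c|,\qquad \nu(0)=\nu_0,$$
and keep the curve constant if it reaches $c=0$. While it remains in $B$, we have $c'\le-C^{-1}c^{\theta+1/2}$ along it. Therefore
$$\int|\nu'|\,ds\le Cc(\nu_0)^{1-\theta},\qquad \int|\nu'|^2ds=\int c\,ds\le Cc(\nu_0)^\gamma .$$
After decreasing $\epsilon_0$, the first bound keeps the curve in $B$. Take $\nu_j=\nu(j)$. The claim follows from the second bound, Cauchy–Schwarz and the monotonicity of $c$ along the curve.

If $c(\nu_0)>\epsilon_0$, take $\nu_j=\mu$ for $j\ge1$ and enlarge $C$. ∎

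Fix $f_0$ with finite first moment and a horizon $T>1$. Over measurable $m:[0,T]\to B$ and $\nu\in B$, minimize
$$J(m,\nu)=-\int\log\big(P^m_{0,T}h^\nu\big)\,df_0 .$$
The path enters $P^m_{0,T}$ through the scalar $e^{-b\int|m|^2}$ and the random factor $e^{2b\int m\cdot Y}$. The random factor is pathwise continuous for weak $L^2$ convergence of $m$, and it is dominated by (5). Together with (6), this makes $J$ weakly lower semicontinuous. Hence a minimizer exists.

The derivative of $J$ in a direction $n$ is $2b\int n\cdot(m-\bar x)\,dt$. For a minimizer, therefore,
$$m(t)\text{ is the projection of }\bar x(t)\text{ onto }B. \tag{8}$$
We write $\operatorname{Ent}(f|g)=\int\log(f/g)\,df$.

**Lemma III.4.** *Consider a minimizer, and a time $t\in[0,T]$ at which $\log(f_t/\pi)$ is bounded. For every $\nu_0\in B'$,*
$$0\le S(t)\le C\big(\operatorname{Ent}(f_t|f^{\nu_0})+c(\nu_0)^\gamma\big).$$

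*Proof.* We have $S(T)=\frac12\operatorname{Ent}(f_T|f^\nu)\ge0$ and $-S'\ge c(m)\ge0$. This gives the lower bound.

For the upper bound, take the sequence of Lemma III.3 and let $n=\lfloor T-t\rfloor$. Define a competing path that equals $m$ before time $t$ and equals $\nu_j$ on $[t+j,t+j+1)\cap[t,T]$. Give it the terminal parameter $\nu_n$, and let $\tilde h$ be its backward function.

We have $\tilde h_0(x)/h_0(x)=\mathbb E_x(\tilde h_t/h_t)(X_t)$. Minimality and Jensen's inequality give
$$0\ge\int\log(\tilde h_0/h_0)\,df_0\ge\int\log(\tilde h_t/h_t)\,df_t .$$
Since $S(t)=\int\log\big(\sqrt{f_t/\pi}\,/h_t\big)df_t$, it follows that
$$S(t)\le\tfrac12\operatorname{Ent}(f_t|f^{\nu_0})+\int\log(h^{\nu_0}/\tilde h_t)\,df_t . \tag{9}$$

To bound the last term, introduce the Markov kernels
$$Z_j\varphi=e^{c(\nu_j)}\,P^{\nu_j}_{0,1}(h^{\nu_j}\varphi)/h^{\nu_j}.$$
The kernel $Z_j$ preserves $f^{\nu_j}$, and by Lemma II.1 it dominates $C^{-1}\pi$. It therefore contracts the $L^1$ distance between probability densities by a uniform factor $\lambda_1<1$. Put
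$$g_0=f_t,\qquad g_{j+1}=g_jZ_j,\qquad a_j=\int\log(h^{\nu_j}/\tilde h_{t+j})\,dg_j .$$
The last term of (9) is $a_0$, and $a_n\le c(\nu_n)$. For $j<n$,
$$\tilde h_{t+j}/h^{\nu_j}=e^{-c(\nu_j)}Z_j(\tilde h_{t+j+1}/h^{\nu_j}).$$
Jensen's inequality then gives
$$a_j\le a_{j+1}+c(\nu_j)+\int\log(\psi_{\nu_j}/\psi_{\nu_{j+1}})\,dg_{j+1}. \tag{10}$$

Let $\ell_j=|\nu_{j+1}-\nu_j|$ and $z_j=\|g_j-f^{\nu_j}\|_1$. If $g_{j+1}$ is replaced by $f^{\nu_j}$, the integral in (10) becomes $\frac12\operatorname{Ent}(f^{\nu_j}|f^{\nu_{j+1}})$. This is at most $C\ell_j^2$, by (6) and the bound $\operatorname{Ent}(f|g)\le\int(f-g)^2/g$. By (6) again, the replacement costs at most $C\ell_jz_j$.

Moreover $z_{j+1}\le\lambda_1z_j+C\ell_j$, which implies $\sum z_j^2\le C(z_0^2+\sum\ell_j^2)$. Summing (10), we obtain
$$a_0\le Cz_0^2+C\sum_j\big(c(\nu_j)+\ell_j^2\big).$$
Pinsker's inequality gives $z_0^2\le2\operatorname{Ent}(f_t|f^{\nu_0})$, and Lemma III.3 bounds the sum. ∎

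### C. Stability criterion

**Theorem III.5.** *Assume (1), and let $d\ge1$ and $\sigma,r>0$.*

*(i) A steady state $\mu$ is stable if and only if it is a local minimum of $c$.*

*(ii) From every law $f_0$ with finite first moment there is an equilibrium with $\mathcal D_\nu(t)\to0$ for some global minimizer $\nu$ of $c$. If $\mu$ is not a global minimizer, there are initial densities from which no equilibrium has $m(t)\to\mu$.*

*(iii) Let $\theta$ be an exponent for (4), valid at the local minimum $\mu$ in case (i), or at all global minimizers in case (ii). The converging equilibria can be chosen so that, for $t\ge2$,*
$$\mathcal D_\nu(t)\le\begin{cases}Ce^{-t/C},&\theta=\frac12,\\[2pt] C\,t^{-2(1-\theta)/(2\theta-1)},&\theta>\frac12.\end{cases} \tag{11}$$
*In case (i), the constant is uniform over all sufficiently small perturbations.*

*Proof.* **Step 1: necessity.** Suppose that $\mu$ is not a local minimum. Choose $\nu_n\to\mu$ with $c(\nu_n)<c(\mu)$. By (6), $\|\log(f^{\nu_n}/f^\mu)\|_\infty\to0$. By (4), $c$ takes the value $c(\mu)$ at all steady states near $\mu$. Lemma III.2 shows that no equilibrium from $f^{\nu_n}$ converges to one of them, so $\mu$ is unstable. The last assertion of (ii) also follows from Lemma III.2.

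**Step 2: choice of the balls.** We treat the two existence statements together, using the minimizers of Sec. III B.

In the *local case*, $\mu$ is a local minimum and $\|\log(f_0/f^\mu)\|_\infty\le\delta\le1$. Fix $R$ so small that $\mu$ minimizes $c$ on $B$ and (4) holds on a neighborhood of $B$. Put $t_0=0$.

In the *global case*, $\mu$ is a global minimizer. The bound in Lemma II.2 is sublinear in $R$, so we can fix $R$ so large that $\bar x(t)\in B'$ for all $t$ and $T$. Put $t_0=1$.

In both cases, Lemma II.1 gives
$$C^{-1}\le f_t/\pi\le C\qquad(t_0\le t\le T). \tag{12}$$
Lemma III.4 with $\nu_0=\mu$ gives $S(t_0)\le C$. In the local case it gives $S(0)\le C\delta$.

**Step 3: finite length.** As long as $\bar x(t)\in B'$, Eq. (8) gives $m(t)=\bar x(t)$. By (12) and the spectral gap of $H_{m(t)}$, which is uniform on $B$,
$$\operatorname{Ent}(f_t|f^{m(t)})\le C\|\sqrt{f_t}-\psi_{m(t)}\|_2^2\le C\big(\mathcal E(t)-c(m(t))\big).$$
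This entropy is also bounded, and $\gamma\le1$. Lemma III.4 with $\nu_0=m(t)$ and Eq. (7) therefore yield
$$S\le C\mathcal E^\gamma\le C(-S')^\gamma . \tag{13}$$
Let $p=1-1/(2\gamma)>0$. Where $S>0$, Eqs. (7) and (13) give
$$|\bar x'|\le2(-S')^{1/2}\le C(-S')\,S^{-1/(2\gamma)}=-\frac Cp\,(S^p)' .$$
Once $S$ vanishes, $\bar x$ is constant by (7). Thus, as long as $\bar x$ stays in $B'$,
$$|\bar x(s)-\bar x(t)|\le CS(t)^p,\qquad t_0\le t\le s. \tag{14}$$

In the local case this gives $|\bar x(s)-\mu|\le C\delta^p$, so $\bar x$ never reaches $\partial B'$ when $\delta$ is small. In both cases, then, $m=\bar x$ on $[0,T]$, and (13) and (14) hold on $[t_0,T]$.

Integrating $S'\le-C^{-1}S^{1/\gamma}$ bounds $S(t)^p$ by the right side of (11). Indeed, for $\gamma<1$,
$$\frac{p\gamma}{1-\gamma}=\frac{2(1-\theta)}{2\theta-1}.$$
We also have $\int_{t_0}^Tc(m)\,dt\le S(t_0)\le C$. All these bounds are uniform in $T$.

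**Step 4: infinite horizon.** Choose $T\to\infty$ so that the minimizers $m^T$ converge weakly in $L^2_{\rm loc}$ to a path $m$. Let $\bar x$ be the infinite horizon response to $m$.

Fix $t$. By Lemma II.1, replacing $h_t$ by $P_{t,t+n}1$ changes the mean at time $t$ by $O(\lambda^n)$, uniformly in $T\ge t+n$. For fixed $n$, the modified mean is weakly continuous in the path. Indeed, the scalar $e^{-b\int|m|^2}$ cancels, and (5) and the moment bounds in the proof of Lemma II.2 allow dominated convergence.

Hence $m^T(t)=\bar x^T(t)\to\bar x(t)$ for every $t$. Thus $m=\bar x$, and the bounds on $m^T$ pass to $m$. By (7), $m$ is locally Hölder continuous for $t>0$. Interior parabolic regularity makes $v=-\log(\Psi h)-V$ classical, so we have an equilibrium.

By (14), $m(t)$ has a limit $\nu\in B$, at the rate (11). Since $\int_{t_0}^\infty c(m)\,dt<\infty$, we have $c(\nu)=0=c(\mu)$.

**Step 5: density and value function.** Both $f_t$ and $f^\nu$ have mass one, so
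$$\mathcal D_\nu(t)\le2\,\mathsf d(h_t,h^\nu)+\mathsf d(\hat h_t,h^\nu).$$
Apply Lemma II.1(iii) to $h$ on $[t,\infty)$ and to $\hat h$ on $[t/2,t]$. This gives
$$\mathcal D_\nu(t)\le C\lambda^{t/2}+C\sup_{s\ge t/2}|m(s)-\nu|,$$
which proves (11). It also shows that $\nu$ is the mean of $f^\nu$, so $\nu$ is a steady state.

In the local case, the same lemma gives $\mathsf d(h_t,h^\mu)\le C\delta^p$ for all $t$. Also $\mathsf d(\hat h_0,h^\mu)\le2\delta+\mathsf d(h_0,h^\mu)$. Applying the lemma to $\hat h$ on $[0,t]$ gives $\sup_t\mathcal D_\mu(t)\le C\delta^p$. Thus $\mu$ is stable. ∎

**Comparison with the contraction criterion.** Let $d=1$, and let $(\lambda_i,\xi_i)_{i\ge2}$ be the non-trivial orthonormal eigenpairs of the local operator of Ref. 1. In our units, the formula for $\|M\|$ given there and Cauchy–Schwarz yield
$$4b\,\chi_\mu[x]=4b\sum_{i\ge2}\frac{\langle x,\xi_i\rangle^2}{|\lambda_i|}\le4b\,\|x\|\Big(\sum_{i\ge2}\frac{\langle x,\xi_i\rangle^2}{\lambda_i^2}\Big)^{1/2}=\|M\| .$$
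By (3), the hypothesis $\|M\|<1$ forces $c''(\mu)>0$. It is therefore a special case of the exponential part of Theorem III.5. The analogue here of the positivity condition of Ref. 9 is also $D^2c(\mu)>0$.

**The algebraic rate.** Suppose $d=1$ and $c(\nu)-c(\mu)\sim a(\nu-\mu)^{2k}$, with $a>0$ and $k\ge2$. Then $\theta=1-1/(2k)$, and (11) reads $Ct^{-1/(k-1)}$. For the equilibria constructed above, this uniform rate is optimal. To see this, start from $f^\nu$ with $\epsilon=|\nu-\mu|$ small. Eq. (3) gives $m(0)=\nu+O(\epsilon^{2k-1})$, and Lemma III.4 gives $S(0)\le C\epsilon^{k+1}$. By (7), $|m(t)-m(0)|\le C(t\epsilon^{k+1})^{1/2}$. Hence $|m(t)-\mu|\ge\epsilon/2$ up to a time of order $\epsilon^{1-k}$.

## IV. Phase transitions

We now take the flocking potential, fix $\alpha$ and $\sigma$, and vary $b=2/(r\sigma^4)$. Large $b$ means cheap control. We write $c_b$ for $c$. This function is radial, so $0$ is always a steady state. With $\rho=|x|$,
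$$W=\kappa^2\rho^2(\rho^2-1)^2-\kappa\big((d+2)\rho^2-d\big),$$
$$W'(\rho)=6\kappa^2\rho(\rho^2-s_-)(\rho^2-s_+),\qquad s_\pm=\tfrac13\Big(2\pm\sqrt{1+3(d+2)/\kappa}\Big). \tag{15}$$
Translating $x$ by $\nu$ before applying perturbation theory gives a second form of (3):
$$\nabla c_b(\nu)=\int\nabla W\,df^\nu,\qquad \partial_e^2c_b(\nu)=\int\partial_e^2W\,df^\nu-2\chi_\nu[\partial_eW]. \tag{16}$$

**Lemma IV.1.** *As $b\to\infty$, the steady states stay bounded, and $\int W\,df^0\to W(0)$. Moreover $\nabla c_b\to\nabla W$ and $D^2c_b\to D^2W$ locally uniformly.*

*Proof.* Choose $C_0$ such that $W+C_0|x|^2$ is convex, and put $a=\sqrt{b-C_0}$. The potential of $H_\nu$ is $a^2|x|^2$ plus a convex function. By Brascamp and Lieb [25, Theorems 6.1 and 4.1], $f^\nu$ is then $e^{-a|x|^2}$ times a log-concave function, and it satisfies a Poincaré inequality with constant $1/(2a)$.

Consequently the spectral gap of $H_\nu$ tends to infinity. All centered moments of $f^\nu$ tend to zero, uniformly in $\nu$.

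Let $y$ be the mean of $f^\nu$. Expand $\nabla W$ about $y$ and use (3) and (16). For large $b$ this gives
$$2b\,y\cdot(\nu-y)=y\cdot\int\nabla W\,df^\nu\ge\kappa^2|y|^6-C .$$
This bounds the steady states, for which $y=\nu$. It also gives $|y|\le|\nu|+1$ in general, and then $y-\nu=O(1/b)$ locally uniformly. The limits now follow from (16) and the concentration of $f^\nu$. ∎

Let $\psi(\rho)$ be the radial profile of $\psi_0$, and define $w$ by
$$(H_0-c_b(0))^{-1}(x_1\psi_0)=\psi(\rho)\,w(\rho)\,x_1/\rho .$$
Multiplied by $2b$, this function is $\partial_{\nu_1}\psi_\nu$ at $\nu=0$. Differentiating the first formula in (16) shows that $\partial_1^2c_b(0)$ has the sign of
$$I(b)=\int_0^\infty W'(\rho)\,\psi^2w\,\rho^{d-1}d\rho . \tag{17}$$

**Lemma IV.2.** *We have $w>0$ on $(0,\infty)$. If the subscripts $1,2$ refer to parameters $b_1<b_2$, then $\psi_1^2w_1/(\psi_2^2w_2)$ is strictly increasing in $\rho$.*

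*Proof.* The function $w$ vanishes at $0$, is bounded by (6), and solves
$$(\rho^{d-1}\psi^2w')'=\rho^{d-3}\psi^2\big((d-1)w-\rho^3\big). \tag{18}$$
Recall that $\psi$ is comparable to $\Psi$. Interior estimates on intervals of length $\rho^{-3}$ show that $\psi'/\psi$ and $w'$ are $O(\rho^3)$ at infinity. Hence all the fluxes and Wronskians below tend to zero at infinity. We use two elementary facts.

**(a)** Suppose $y(0)=0$, and $F=\rho^{d-1}\psi^2y'$ tends to zero at infinity and satisfies $F'\le(d-1)\rho^{d-3}\psi^2y$. Then $y\ge0$. Otherwise $y$ and $y'$ are both negative at some point. From there on $F$ is negative and non-increasing, which is impossible.

**(b)** Suppose $F(\rho_0)>0$, $F(\infty)=0$, and $F'$ is a positive function times $N$. Suppose also that $N'<0$ at every point $\rho\ge\rho_0$ where $F\le0$. Then $F>0$ on $[\rho_0,\infty)$. Indeed, $N\le0$ at a first zero of $F$. From there on $N$ and $F$ are negative and decreasing, which is impossible.

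By (a) and (18), $w\ge0$. It cannot vanish on an interval, so $w'>0$ at points arbitrarily close to $0$. Fact (b), with $N=(d-1)w-\rho^3$, gives $w'>0$ on $(0,\infty)$. In particular $w>0$.

Let $Q_j=W+b_j\rho^2-c_{b_j}(0)$. Since $c_b(0)$ is strictly increasing in $b$, we have $Q_1-Q_2=(b_2-b_1)(a^2-\rho^2)$ for some $a>0$. The Wronskian $\rho^{d-1}(\psi_1'\psi_2-\psi_1\psi_2')$ vanishes at $0$ and at infinity, and its derivative has the sign of $a-\rho$. It is therefore positive, so $(\psi_1/\psi_2)'>0$.

Multiply the positive flux $\rho^{d-1}\psi_2^2w_2'$ by $(\psi_1/\psi_2)^2$ and use (18). This gives
$$(\rho^{d-1}\psi_1^2w_2')'\ge\rho^{d-3}\psi_1^2\big((d-1)w_2-\rho^3\big).$$
Fact (a), applied to $w_1-w_2$, now gives $w_1\ge w_2$.

Finally, put $\phi_j=\psi_jw_j$ and $F=\rho^{d-1}(\phi_1'\phi_2-\phi_1\phi_2')$. The equations
$$\rho^{1-d}(\rho^{d-1}\phi_j')'=\big(Q_j+(d-1)\rho^{-2}\big)\phi_j-\rho\psi_j$$
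give
$$F'=\rho^d\psi_1\phi_2\,N,\qquad N=(b_2-b_1)\Big(\frac{a^2}\rho-\rho\Big)w_1+\frac{w_1}{w_2}-1 .$$
On $(0,a)$ we have $N>0$. Since $F(0)=0$, it follows that $F>0$ on $(0,a]$.

On $[a,\infty)$, the first term of $N$ has negative derivative. The ratio $w_1/w_2=(\phi_1/\phi_2)/(\psi_1/\psi_2)$ also has negative derivative wherever $F\le0$. By (b), $F>0$ everywhere. Thus $\phi_1/\phi_2$ and $\psi_1/\psi_2$ are both strictly increasing, and so is their product. ∎

**Theorem IV.3.** *Let $U=\alpha(|x|^4/4-|x|^2/2)$, with $d\ge1$ and $\alpha,\sigma>0$ fixed.*

*(i) For all small $b$, the only steady state is $0$, and it is stable. From every law with finite first moment, some equilibrium converges to it exponentially.*

*(ii) For all large $b$, from every such law some equilibrium converges exponentially to a steady state of speed $|\nu|=\rho_b>0$. Moreover $\rho_b\to\sqrt{s_+}$ as $b\to\infty$.*

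*(iii) The state $0$ is unstable on a non-empty open set of values of $b$.*

*(iv) If $\alpha\le(d+2)\sigma^2$, there is $b_c\in(0,\infty)$ such that $0$ is stable for $b<b_c$ and unstable for $b>b_c$.*

*(v) If $\alpha>(d+2)\sigma^2$, then $0$ is stable for all large $b$. For such $b$, there are nevertheless initial densities from which no equilibrium converges to it.*

*Proof.* By Theorem III.5, it suffices to study the minima of $c_b$.

(i) Let $\mu$ be a steady state. Testing $H_\mu$ with $e^{-V}$ gives
$$\int W\,df^\mu\le c_b(\mu)\le Cb(1+|\mu|^2).$$
By Jensen's inequality, the left side is at least $C^{-1}|\mu|^6-C$. Hence the steady states lie in a fixed ball for $b\le1$. On this ball, $\chi_\nu[e\cdot x]$ is continuous in $(b,\nu)$ up to $b=0$. By (3), $D^2c_b>0$ there for small $b$.

(ii) We have $W(1)=-2\kappa<d\kappa=W(0)$. By (15), the radial profile of $W$ has its only global minimum at $\sqrt{s_+}$, and its second derivative there is positive. By Lemma IV.1, for large $b$ the global minimizers of $c_b$ form one sphere of radius $\rho_b\to\sqrt{s_+}$, on which the radial second derivative is positive. Thus (4) holds there with $\theta=\frac12$.

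(iii) Suppose that $\partial_1^2c_b(0)\ge0$ for every $b>0$. We have $\langle x_1\psi_0,(H_0-c_b(0))x_1\psi_0\rangle=1$. Cauchy–Schwarz and (3) then give
$$\Big(\int x_1^2\,df^0\Big)^2\le\chi_0[x_1]\le\frac1{4b}.$$
Hence $\partial_bc_b(0)=\int|x|^2df^0\le d/(2\sqrt b)$. At $b=0$ the ground state is a multiple of $e^{-V}$, with eigenvalue zero. Therefore $c_b(0)\le d\sqrt b$ for all $b$.

On the other hand, $-\Delta+b|x|^2\ge d\sqrt b$, so $c_b(0)\ge d\sqrt b+\int W\,df^0$. By Lemma IV.1 the last integral tends to $d\kappa>0$, a contradiction. Thus $\partial_1^2c_b(0)<0$ on a non-empty open set.

(iv) Here $s_-\le0$. By (15), $W'$ changes sign once on $(0,\infty)$, from negative to positive, at $\sqrt{s_+}$. We use the standard single-crossing argument [26]. For $b_1<b_2$, the ratio $g=\psi_2^2w_2/(\psi_1^2w_1)$ is positive and strictly decreasing by Lemma IV.2. Therefore
$$I(b_2)=\int_0^\infty W'g\,\psi_1^2w_1\,\rho^{d-1}d\rho<g(\sqrt{s_+})\,I(b_1).$$
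So $I(b_1)\le0$ implies $I(b_2)<0$. By the proofs of (i) and (iii), $I$ takes both signs. It thus has exactly one zero $b_c$, and is positive before it and negative after it. Since $D^2c_b(0)$ is a multiple of the identity, the claim follows.

(v) Here $D^2W(0)=2\kappa(\kappa-d-2)\,\mathrm{Id}$ is positive definite. By Lemma IV.1, so is $D^2c_b(0)$ for large $b$. By the proof of (ii), $0$ is not a global minimizer. ∎

For $d=1$, the critical noise level for the return of stability is therefore $\sigma=\sqrt{\alpha/3}$. The example $(\alpha,\sigma)=(1.5,0.5)$ computed in Ref. 1 falls under (v).

## V. Conclusions

For potentials of the form (1), nonlinear stability in the homogeneous flocking game is equivalent to local minimality of the ground state energy $c$. This includes degenerate states and continuous families of flocks. The set of global minima can be reached from every initial law with finite first moment. For the flocking potential, cheap control restores the stability of the zero mean state exactly when $\alpha>(d+2)\sigma^2$. When control is sufficiently cheap, the restored state cannot be reached from every initial law, whereas some flock always can.

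We have not addressed uniqueness of the converging equilibrium, or the type of the bifurcations. For $\alpha>(d+2)\sigma^2$, we have shown that the zero mean state changes stability at least twice. The computations of Ref. 1 suggest that it does so exactly twice, and this remains unproved.
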